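\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{define}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Subspace Expanders and Explicit Tensors\\ of Nearly Minimal Injective Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random measurements preserve the geometry of low rank tensors because a random tensor is almost orthogonal to every rank one tensor. For a $\pm1$ tensor of fixed order $D$ and side $n$, the largest such correlation, called the injective norm, is of order $\sqrt n$ when the signs are random. Arguments that flatten the tensor to a matrix cannot prove a bound below $n^{D/4}$. We construct explicit $\pm1$ tensors with injective norm $2^{O(D)}n^{O(D^{0.585})}$, starting from a numerically robust rank expander. We also obtain explicit restricted isometries for tensors of rank $r$ with $(nrD)^{O(D^{0.585})}$ measurements, together with a stable recovery algorithm. A second construction gives a leftover hash lemma without a seed: one explicit function hashes every product source, and every small space source, with the error exponent of a random hash function, up to an arbitrarily small fraction of the input length.
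\end{abstract}

\section{Introduction}
A low rank matrix can be reconstructed from far fewer linear measurements than it has entries. The standard guarantee that this can be done stably is the Restricted Isometry Property (RIP)~\cite{RFP}. For tensors with $n^D$ entries the savings are much larger, since a random operator has the RIP for rank $r$ with a number of measurements polynomial in $n$, $r$ and $D$~\cite{RSS}. Less is known about designed operators. Khajehnejad, Oymak and Hassibi~\cite{KOH} proposed rank expanders $\A(X)=\sum_iG_iXG_i^T$ as the matrix counterpart of expander graphs, and proved that they exist by choosing the $G_i$ at random. Forbes and Shpilka~\cite{FS} gave $Dnr^{O(\log D)}$ explicit measurements for tensors. Both works give algebraic guarantees, which do not control norms.

There is a basic obstacle to controlling norms. If an operator with $M$ rows nearly preserves the norm of every rank one tensor, then one of its rows has norm $\Omega(\sqrt{n^D/M})$ and correlation $O(1)$ with every unit rank one tensor. One must therefore be able to write down a single tensor of small injective norm. This question is well known elsewhere. The same norm defines the second eigenvalue of a hypergraph~\cite{FW} and the geometric measure of entanglement~\cite{GFE,DM}. Every $\pm1$ tensor has injective norm at least $\sqrt n$, and a net argument gives $O(\sqrt{nD\log D})$ for random signs. To our knowledge, for fixed $D$ and growing $n$, no explicit construction has gone below $n^{D/4}$. This is where matrix arguments stop, because every flattening has a side of length at least $n^{D/2}$. Can a designed tensor come close to a random one?

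We show that it can, in the sense that the exponent drops from $D/4$ to $o(D)$. Throughout, $\alpha=\log_2(3/2)<0.585$. There are three results. First, Theorem~\ref{thm:main} gives $\pm1$ tensors, with entries computable in time polynomial in $D\log n$, whose squared injective norm is at most $5^{D-2}(16n)^{D^\alpha}$. The flattening bound is beaten already for $D=4$. Second, Theorems~\ref{thm:rip} and~\ref{thm:rec} give explicit restricted isometries with $(nrD)^{O(D^\alpha)}$ rows, and a stable algorithm that inverts them. Third, Theorem~\ref{thm:hash} gives an explicit function that extracts $m$ bits from any $B$-bit source of min-entropy $k$ made of sufficiently many independent blocks, with error $2^{-(k-m-\eps B)/2}$. Apart from the term $\eps B$, this is the bound of the leftover hash lemma~\cite{ILL}, which needs a random seed. Exponentially small error was known for such sources~\cite{BIW,KRVZ}, but we know of no earlier construction with this exponent.

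The closest earlier work is that of K\"ummerle and Mixon~\cite{KM}. Improving on Bourgain et al.~\cite{BDFKK}, they give explicit restricted isometries for $k$-sparse vectors with $k^{3/2+o(1)}$ rows. Our statements about two factors have the same exponent $3/2$, and can be seen as matrix counterparts of theirs. Our concern is what happens with many factors. Several of our ingredients are known. The spectrum of the elliptic quadric is classical~\cite{CK}, and its second eigenvalue has the least possible order~\cite{BRST}. Small bias sets of Pauli matrices were used in~\cite{AS}. Merging tensor factors along a tree appears in~\cite{FS} and, with random maps, in~\cite{Ahle}.

\section{Basic Definitions and Lemmas}
We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\ip{\cdot}{\cdot}$ for the associated inner product, and $\|\cdot\|_\star$ for the nuclear norm. The injective norm of a tensor $T$ of order $D$ is
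\[
\|T\|_\inj=\max\Big|\sum_{i_1,\dots,i_D}T(i_1,\dots,i_D)\,x_1(i_1)\cdots x_D(i_D)\Big|,
\]
where the maximum is over complex unit vectors $x_1,\dots,x_D$.

In Sections 3 and 4 we fix a binary tree of height $\nu=\lceil\log_2D\rceil$, with leaves $1,\dots,D$ in this order. Each internal node $t$ has two children $t',t''$. Put $V_t=\R^n$ at the leaves and $V_t=V_{t'}\otimes V_{t''}$ elsewhere. A subspace $U\subseteq V_t$ is \emph{$r$-nested} if $\dim U\le r$ and, when $t$ is internal, $U\subseteq U'\otimes U''$ for some $r$-nested $U'\subseteq V_{t'}$ and $U''\subseteq V_{t''}$. The sum of two $r$-nested subspaces is $2r$-nested. A tensor has \emph{tree rank} at most $r$ if it spans an $r$-nested subspace at the root. This is the hierarchical rank of~\cite{Gra}. In particular, a sum of $r$ rank one tensors has tree rank at most $r$.

Let $q=2^s$ with $s\ge1$, let $\F=\F_q$, and let $\chi(z)=(-1)^{\Tr z}$, where $\Tr:\F\to\F_2$ is the trace. Note that $\chi(z^2)=\chi(z)$. The field can be constructed deterministically in time polynomial in $s$~\cite{Shoup}. For $w=(a,b)\in\F^2\times\F^2$, define a signed permutation matrix $G_w$ of size $q^2\times q^2$ by
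\[
G_we_u=\chi(b\cdot u)\,e_{u+a},\qquad u\in\F^2 .
\]
These are the real Pauli matrices. Put $[w,w']=a\cdot b'+a'\cdot b$. Direct computation gives
\begin{equation}\label{eq:pauli}
\ip{G_w}{G_{w'}}=q^2\,1_{w=w'},\qquad G_wG_{w'}G_w^T=\chi([w,w'])\,G_{w'} .
\end{equation}
In particular the $G_w$ form an orthogonal basis of the space of matrices. Fix $\theta\in\F$ with $\Tr\,\theta=1$, and define the elliptic quadric
\[
S=\{w\in\F^4:Q(w)=0\},\qquad Q(a,b)=a_1b_1+a_2^2+a_2b_2+\theta b_2^2 .
\]

We need three known facts. The first has a short proof, which we include.

\begin{lem}{\bf (Spectrum of the quadric, \cite{CK})}\label{lem:quadric}
For every $w'\in\F^4$,
\[
\sum_{w\in S}\chi([w,w'])=q^3\,1_{w'=0}+q-q^2\,1_{w'\in S}.
\]
In particular $|S|=q^3-q^2+q\ge\frac34q^3$.
\end{lem}
\begin{proof}
The polynomial $z^2+z+\theta$ has no root in $\F$. Hence $a_2^2+a_2b_2+\theta b_2^2$ is the norm form of $\F_{q^2}$, which takes the value $0$ once and every other value $q+1$ times. For $c\neq0$ it follows that $\sum_w\chi(cQ(w))=q\cdot(-q)$. Since $cQ(w)+[w,w']=cQ(w+w'/c)+Q(w')/c$, we get
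\[
\sum_{w\in S}\chi([w,w'])=\frac1q\sum_{c\in\F}\sum_{w\in\F^4}\chi(cQ(w)+[w,w'])=q^3\,1_{w'=0}-q\sum_{c\ne0}\chi(Q(w')/c).
\]
The last sum equals $q\,1_{w'\in S}-1$.
\end{proof}

\begin{lem}{\bf (Small bias sets, \cite{AGHP})}\label{lem:bias}
For $0<\eps<1$ there is a multiset $E\subseteq\F_2^k$ of size $O(k^2/\eps^2)$, constructible in time polynomial in $k/\eps$, over which every nontrivial character has average at most $\eps$ in absolute value.
\end{lem}

\begin{lem}{\bf (Extractors for independent sources, \cite{BIW})}\label{lem:biw}
For every $\gamma>0$ there are constants $L_0$ and $\tau>0$ with the following property. For all large $\ell$ there is a polynomial time function $\mathrm{Ext}:(\{0,1\}^\ell)^{L_0}\to\{0,1\}^\ell$ whose output is within total variation distance $2^{-\tau\ell}$ of uniform whenever its inputs are independent and each has min-entropy at least $\gamma\ell$.
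\end{lem}

Lemma~\ref{lem:biw} is used only in Section~\ref{sec:hash}.

\section{Robust Rank Expanders and Proposed Operators}

\begin{define}
Let $G_1,\dots,G_d$ be orthogonal $n\times n$ matrices. The operator $\A(X)=\sum_{i=1}^dG_iXG_i^T$ is a $C$-robust rank expander if $\A(xx^*)\preceq C\frac dnI$ for every unit vector $x\in\C^n$.
\end{define}

Since $\A(xx^*)$ has trace $d$, such an operator expands rank one to rank at least $n/C$. Unlike the expansion in~\cite{KOH}, this cannot come from tiny eigenvalues. The condition is a one-sided form of the randomizing property of~\cite{HLSW}. The full set of $n^2$ Pauli matrices satisfies it, and the quadric selects about $n^{3/2}$ of them that still do.

\begin{thm}{\bf Explicit Robust Expander.}\label{thm:exp}
For all unit vectors $x,y\in\C^{q^2}$,
\[
\sum_{w\in S}|y^*G_wx|^2\le4q .
\]
Consequently $\A(X)=\sum_{w\in S}G_wXG_w^T$ is a $6$-robust rank expander.
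\end{thm}
\begin{proof}
By (\ref{eq:pauli}) and Lemma~\ref{lem:quadric}, $\A$ is self-adjoint with eigenvectors $G_{w'}$. The eigenvalue of $G_0=I$ is $|S|$, and all the others are at most $q$. For $X=xx^*+yy^*$ we have $\|X\|\le2$ and $\mathrm{tr}\,X=2$, so
\[
\ip{X}{\A(X)}\le q\|X\|^2+\frac{|S|-q}{q^2}(\mathrm{tr}\,X)^2\le8q .
\]
The left side expands into four terms, which are nonnegative because $\A$ preserves positive semidefiniteness. Each of the two cross terms equals $\sum_{w\in S}|y^*G_wx|^2$. Finally, $4q\le6|S|/q^2$.
\end{proof}

\subsection{Tensors of Small Injective Norm}
We first turn the expander into a signed convolution. It compresses two factors into a space of dimension $q^3$ instead of $q^4$, and increases norms by at most a constant. For $u,v\in\F^2$ put $a=u+v$. Define a label $h(u,v)\in\F^3$ and a sign $\sigma(u,v)$ by
\begin{align*}
h&=\Big(a_1,\ a_2,\ u_2+\frac{u_1a_2}{a_1}+\sqrt{\frac{\theta u_1}{a_1}}\Big), & \sigma&=\chi\Big(\frac{u_1a_2^2}{a_1}\Big) &&\text{if }a_1\ne0,\\
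h&=(0,\ u_2,\ v_2), & \sigma&=1 &&\text{if }a_1=0 .
\end{align*}
Square roots exist and are unique in $\F$. For $x,y\in\C^{\F^2}$ and $z\in\F^3$, let
\[
(x\diamond y)(z)=\sum_{h(u,v)=z}\sigma(u,v)\,x(u)\,y(v).
\]

\begin{lem}\label{lem:merge}
$\|x\diamond y\|^2\le5\|x\|^2\|y\|^2$.
\end{lem}
\begin{proof}
Let $x,y$ be unit vectors, and fix $a$ with $a_1\neq0$. The points $(a,b)\in S$ are given by
\[
b=b(c)=\big((a_2^2+a_2c+\theta c^2)/a_1,\ c\big),\qquad c\in\F .
\]
Using $\chi(c^2z)=\chi(c\sqrt z)$, we find $\chi(b(c)\cdot u)=\sigma(u,u+a)\,\chi(c\,h_3(u,u+a))$, where $h_3$ is the third coordinate of $h$. Therefore
\[
y^TG_{(a,b(c))}x=\sum_u\chi(b(c)\cdot u)\,x(u)\,y(u+a)=\sum_{z_3\in\F}\chi(cz_3)\,(x\diamond y)(a_1,a_2,z_3).
\]
Apply Parseval's identity in $c$, sum over $a$, and use Theorem~\ref{thm:exp}. This gives
\[
\sum_{z:\,z_1\ne0}|(x\diamond y)(z)|^2\le\frac1q\sum_{w\in S}|y^TG_wx|^2\le4 .
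\]
The remaining entries are $(x\diamond y)(0,u_2,v_2)=\sum_{u_1}x(u_1,u_2)\,y(u_1,v_2)$. By Cauchy--Schwarz, their squared moduli sum to at most $1$.
\end{proof}

The lemma holds for all vectors, so it can be applied to its own outputs. Each round halves the number of factors, while the length of their indices grows only by a factor $3/2$.

\begin{thm}{\bf Explicit Tensors.}\label{thm:main}
For all $n,D\ge2$ there is a tensor $T:[n]^D\to\{\pm1\}$, whose entries are computable in deterministic time polynomial in $D\log n$, such that
\[
\|T\|_\inj^2\le5^{D-2}\,(16n)^{D^\alpha}.
\]
If $D=4$ and $n$ is a power of $4$, then $\|T\|_\inj\le5n^{3/4}$.
\end{thm}
\begin{proof}
There are three steps.

\noindent{\bf Step 1:} We define $T$. Put $\ell_0=\lceil\log_2n\rceil$ and $\ell_{j+1}=3\lceil\ell_j/2\rceil$. Given $(i_1,\dots,i_D)$, every non-root node of height $j$ receives a label of $\ell_j$ bits. The labels of the leaves are the indices $i_1,\dots,i_D$. At a non-root node of height $j+1$, take $s=\lceil\ell_j/2\rceil$, pad the labels of the children with zeros to $2s$ bits, and read them as $u,v\in\F_{2^s}^2$. The node receives the label $h(u,v)$ and the sign $\sigma(u,v)$. At the root, pad the labels $u,v$ of the children to $\ell_{\nu-1}$ bits, and assign the sign $(-1)^{u\cdot v}$. The entry $T(i_1,\dots,i_D)$ is the product of the $D-1$ signs.

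\noindent{\bf Step 2:} We bound the label lengths. Since $\ell_{j+1}+3\le\frac32(\ell_j+3)$ and $2^{\nu-1}<D$,
\[
\ell_{\nu-1}\le(3/2)^{\nu-1}(\ell_0+3)\le D^\alpha\log_2(16n).
\]
This also gives the running time.

\noindent{\bf Step 3:} Let $x_1,\dots,x_D$ be unit vectors. For a non-root node $t$ and a label $z$, consider the assignments of indices to the leaves under $t$ that give $t$ the label $z$. Weight each by the product of the entries $x_j(i_j)$ and of all signs in the subtree of $t$. Let $x_t(z)$ be the sum of these weights. After extension by zeros, $x_t=x_{t'}\diamond x_{t''}$ at each of the $D-2$ non-root internal nodes. If $t$ is the root, then
\[
\sum_iT(i)\prod_jx_j(i_j)=\sum_{u,v}(-1)^{u\cdot v}\,x_{t'}(u)\,x_{t''}(v).
\]
The matrix $((-1)^{u\cdot v})$ has spectral norm $2^{\ell_{\nu-1}/2}$. Lemma~\ref{lem:merge} gives $\|x_{t'}\|^2\|x_{t''}\|^2\le5^{D-2}$. Hence $\|T\|_\inj^2\le5^{D-2}\,2^{\ell_{\nu-1}}$, and Step 2 finishes the proof. When $D=4$ and $n$ is a power of $4$, we have $2^{\ell_1}=n^{3/2}$.
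\end{proof}

When $n$ is small, the factor $5^{D-2}$ can be reduced by grouping indices. For example, split $B$ binary indices as evenly as possible into $D=\lceil B^\beta\rceil$ blocks, where $\beta=1/(2-\alpha)<0.707$. Theorem~\ref{thm:main} gives
\[
\log_2\|T\|_\inj^2=O(D+BD^{\alpha-1})=O(B^\beta).
\]
Thus $2^{-B/2}T$ is an explicit state of $B$ qubits whose squared overlap with every product state is at most $2^{-B+O(B^{0.707})}$. The maximal squared overlap is at least $2^{-B}$ for every state. The standard example, the determinant, gives $2^{-B+O(B/\log B)}$ (see~\cite{DM}).

\subsection{Proposed Measurement Operator}
Lemma~\ref{lem:merge} is an upper bound, and the RIP needs a matching lower bound. We obtain it by translating the quadric. Let $E\subseteq\F^4$ be given by Lemma~\ref{lem:bias}. For a real $q^2\times q^2$ matrix $Z$, put
\[
\Psi(Z)=\frac{q}{\sqrt{|S||E|}}\,\big(\ip{G_{w+e}}{Z}\big)_{w\in S,\ e\in E}.
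\]

\begin{lem}\label{lem:two}
For all $Z,Z'$ we have $|\ip{\Psi Z}{\Psi Z'}-\ip{Z}{Z'}|\le7\eps\|Z\|_\star\|Z'\|_\star$.
\end{lem}
\begin{proof}
Let $\mu$ be the law of $w+e$ for independent uniform $w\in S$ and $e\in E$. Put $\hat\mu(w')=\sum_w\mu(w)\chi([w,w'])$. Then
\[
\Psi^T\Psi(Z)=\sum_w\hat\mu(w)\,G_wZG_w^T,
\]
because by (\ref{eq:pauli}) both sides send $G_{w'}$ to $q^4\mu(w')G_{w'}$. By the singular value decomposition, it suffices to treat $Z=xy^T$ and $Z'=x'y'^T$ with unit vectors. The quantity to be bounded is then
\begin{equation}\label{eq:dev}
\sum_{w\ne0}\hat\mu(w)\,(x'^TG_wx)\,(y'^TG_wy).
\end{equation}
For $w\ne0$, Lemmas~\ref{lem:quadric} and~\ref{lem:bias} give $|\hat\mu(w)|\le\eps(q+q^21_{w\in S})/|S|$. Also $\sum_w(x'^TG_wx)^2=q^2$ by (\ref{eq:pauli}). With Theorem~\ref{thm:exp} we obtain
\[
\sum_{w\ne0}|\hat\mu(w)|\,(x'^TG_wx)^2\le\eps\,\frac{q^3+4q^3}{|S|}\le7\eps .
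\]
The same holds for $y,y'$, so Cauchy--Schwarz bounds (\ref{eq:dev}) by $7\eps$.
\end{proof}

We now define operators $\Phi_t:V_t\to\R^{M_t}$. At a leaf, $\Phi_t$ is the identity. At an internal node,
\begin{equation}\label{eq:op}
\Phi_t(X)=\Psi_t\big(\Phi_{t'}X\Phi_{t''}^T\big).
\end{equation}
Here $X\in V_{t'}\otimes V_{t''}$ is viewed as a matrix. The map $\Psi_t$ pads an $M_{t'}\times M_{t''}$ matrix with zeros to size $q^2\times q^2$, for the least possible $q$, and then applies $\Psi$. The proposed operator $\Phi$ is the one at the root.

\begin{thm}{\bf Restricted Isometry.}\label{thm:rip}
Let $n,D\ge2$, $r\ge1$ and $0<\delta<1$, and take $\eps=\delta/(14rD)$. Then $\Phi$ has $M\le(nrD/\delta)^{O(D^\alpha)}$ rows, and the maps $\Psi_t$ can be constructed in deterministic time polynomial in this bound. Every tensor $X$ of tree rank at most $r$ satisfies
\[
(1-\delta)\|X\|^2\le\|\Phi(X)\|^2\le(1+\delta)\|X\|^2 .
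\]
The same inequalities hold for each $\Phi_t$ on every $r$-nested subspace of $V_t$.
\end{thm}
\begin{proof}
Put $\rho=7\eps r=\delta/(2D)$, and let $k_t$ be the number of internal nodes in the subtree of $t$. We claim that on an $r$-nested subspace, the squared singular values of $\Phi_t$ lie in $[(1-\rho)^{k_t},(1+\rho)^{k_t}]$. This is clear at a leaf. Otherwise let $U\subseteq U'\otimes U''$. The singular values of $\Phi_{t'}\otimes\Phi_{t''}$ on $U'\otimes U''$ are products of those of the two factors, and the image consists of matrices of rank at most $r$. On such matrices $\Psi_t$ changes squared norms by a factor in $[1-\rho,1+\rho]$, by Lemma~\ref{lem:two}. This proves the claim. The inequalities follow because $k_t<D$.

Let $m_j$ be the largest value of $\log_2M_t$ over nodes of height at most $j$. Since $q^2\le4\max(M_{t'},M_{t''})$ and $M_t=|S||E|$,
\[
m_{j+1}\le\tfrac32m_j+2\log_2m_j+O(\log(1/\eps)).
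\]
Write $\lambda=\log_2(n/\eps)$. The crude consequence $m_{j+1}\le4m_j+O(\lambda)$ gives $m_j=O(D^2\lambda)$ for $j\le\nu$, and so $\log_2m_j=O(\lambda)$. Hence $m_{j+1}\le\frac32m_j+O(\lambda)$, and $m_\nu=O(D^\alpha\lambda)$.
\end{proof}

\section{Fast Recovery Algorithm}
By (\ref{eq:op}), the measurements at each node are measurements of a low rank matrix. We can therefore solve one matrix rank minimization problem after another on the way down the tree, and solve linear systems on the way back up. In this section $\Phi$ is built for rank $2r$ and $\delta=1/2$, so that $\eps\le1/(112r)$.

For the matrix problems we use singular value projection~\cite{JMD}. Let $[Z]_r$ denote a best rank $r$ approximation of $Z$. Given $y$, let $\mathrm{SVP}_t(y)$ be the result of $J$ steps of
\[
Z\leftarrow\big[Z+\Psi_t^T(y-\Psi_tZ)\big]_r ,
\]
starting from $Z=0$.

\begin{algorithm}[t]
\caption{$\mathrm{Recover}(t,Y)$, for a node $t$ and a matrix $Y\in\R^{M_t\times k}$.}\label{alg}
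\begin{algorithmic}[1]
\STATE Let the columns of $W$ be the top $k'=\min(r,k)$ right singular vectors of $Y$.
\STATE If $t$ is a leaf, return $YWW^T$.
\STATE For $i\le k'$, set $\hat Z_i=\mathrm{SVP}_t(YWe_i)$.
\STATE Let $U'$ be the column space of $\mathrm{Recover}(t',[\hat Z_1\cdots\hat Z_{k'}])$.
\STATE Let $U''$ be the column space of $\mathrm{Recover}(t'',[\hat Z_1^T\cdots\hat Z_{k'}^T])$.
\STATE For $i\le k'$, let $\hat X_i\in U'\otimes U''$ minimize $\|\Phi_{t'}\hat X_i\Phi_{t''}^T-\hat Z_i\|$.
\STATE Return $[\mathrm{vec}(\hat X_1)\cdots\mathrm{vec}(\hat X_{k'})]\,W^T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} never forms a vector of length $n^D$. A subspace is stored through the coefficients of a basis in terms of the bases at the two children, together with the image of that basis under $\Phi_t$. Each node is visited once, with $k\le rM$. The cost is therefore polynomial in $M$, $r$, $D$ and $J$, where we treat singular value decompositions as exact.

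\begin{thm}{\bf Stable Recovery.}\label{thm:rec}
Let $X$ be any tensor of tree rank at most $r$, and let $y=\Phi(X)+e$ with $e$ arbitrary. Applied to $y$ at the root, Algorithm~\ref{alg} returns a tensor $\hat X$ of tree rank at most $r$ with
\[
\|\hat X-X\|\le128\,D^6\big(\|e\|+4^{-J}\|X\|\big).
\]
\end{thm}

We begin with the standard analysis of the matrix step.

\begin{lem}\label{lem:svp}
If $\mathrm{rank}(Z_0)\le r$, then $\|\mathrm{SVP}_t(\Psi_tZ_0+e)-Z_0\|\le3\|e\|+4^{-J}\|Z_0\|$.
\end{lem}
\begin{proof}
Let $Z$ be an iterate. The next one is $Z^+=[V]_r$, where
\[
V-Z_0=(I-\Psi_t^T\Psi_t)(Z-Z_0)+\Psi_t^Te .
\]
The inequality $\|Z^+-V\|\le\|Z_0-V\|$ gives $\|Z^+-Z_0\|^2\le2\ip{Z^+-Z_0}{V-Z_0}$. Both $Z-Z_0$ and $Z^+-Z_0$ have rank at most $2r$, and $7\eps\cdot2r\le1/8$. Lemma~\ref{lem:two} therefore yields
\[
\|Z^+-Z_0\|\le\tfrac14\|Z-Z_0\|+2\sqrt{9/8}\,\|e\| .
\]
Iterating this inequality proves the lemma.
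\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We prove the following by induction on the height $j$ of $t$. Suppose that $Y=\Phi_tX+N$, where the columns of $X$ lie in an $r$-nested subspace, and put $\eta=\|N\|+4^{-J}\|X\|$. Then the columns of the output lie in an $r$-nested subspace, and the output is within $C_j\eta$ of $X$, where $C_j=2\cdot64^j$. The theorem follows because $\nu\le1+\log_2D$.

The statement about the output subspace is immediate from the algorithm. Since $\Phi_tX$ has rank at most $r$, we have $\|Y(I-WW^T)\|\le\|N\|$. This settles the case of a leaf. In general it gives $\|\Phi_tX(I-WW^T)\|\le2\|N\|$, and so, by Theorem~\ref{thm:rip},
\begin{equation}\label{eq:trunc}
\|X(I-WW^T)\|\le3\eta .
\end{equation}

Let $X_i$ be the columns of $XW$, viewed as matrices. They lie in $U_0'\otimes U_0''$ for some $r$-nested $U_0',U_0''$. Put $Z_i=\Phi_{t'}X_i\Phi_{t''}^T$. Below, $\|(A_i)\|$ means $(\sum_i\|A_i\|^2)^{1/2}$. Since $\|Z_i\|\le\frac32\|X_i\|$, Lemma~\ref{lem:svp} gives $\|(\hat Z_i-Z_i)\|\le3\eta$.

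The call in line 4 thus receives $\Phi_{t'}X'$ with noise of norm at most $3\eta$, where $X'=[X_1\Phi_{t''}^T\cdots X_{k'}\Phi_{t''}^T]$. The columns of $X'$ lie in $U_0'$, and $\|X'\|\le2\|X\|$. Let $P',P''$ be the orthogonal projections onto $U',U''$. By induction, $\|(I-P')X'\|\le5C_{j-1}\eta$. The rows of $(I-P')X_i$ lie in $U_0''$, so Theorem~\ref{thm:rip} gives $\|((I-P')X_i)\|\le8C_{j-1}\eta$. The same argument applies to line 5, and hence
\[
\|(X_i-P'X_iP'')\|\le16C_{j-1}\eta .
\]

On $(U_0'+U')\otimes(U_0''+U'')$, the singular values of $\Phi_{t'}\otimes\Phi_{t''}$ lie in $[\frac12,\frac32]$. Comparing $\hat X_i$ with the feasible point $P'X_iP''$ in line 6, we get
\[
\|(\hat X_i-X_i)\|\le2\big(\tfrac32\cdot16C_{j-1}\eta+3\eta+3\eta\big)=(48C_{j-1}+12)\eta .
\]
Together with (\ref{eq:trunc}), the total error is at most $(48C_{j-1}+15)\eta\le C_j\eta$.
\end{proof}

\section{Extension to Hashing}\label{sec:hash}
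The law $p$ of $D$ independent sources is a rank one tensor, and $\|p\|\le2^{-k/2}$ when their total min-entropy is $k$. The tensor of Theorem~\ref{thm:main} therefore extracts one bit with bias at most $\|T\|_\inj2^{-k/2}$. To extract many bits we must control all parities of the output, so we need a merging step that works for a whole linear space of sign patterns. We build one by Weyl differencing. It merges many factors at once and does not use the quadric.

\subsection{Merging}
Fix $0<\delta<1$. In this subsection $\F=\F_{2^\ell}$, and $\ell$ is large in terms of $\delta$.

\begin{lem}\label{lem:psi}
There are $L=L(\delta)$ and a polynomial time function $\psi:\F^L\to\F$ such that
\[
\Big|\sum_{a\in\F^L}\chi(c\,\psi(a))\prod_{i=1}^Lg_i(a_i)\Big|\le2^{-\ell}
\]
for all $c\ne0$ and all real functions $g_i$ with $\|g_i\|_1\le1$ and $\|g_i\|^2\le2^{-\delta\ell}$.
\end{lem}
\begin{proof}
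First consider the function $\mathrm{Ext}$ of Lemma~\ref{lem:biw}, with $\gamma=\delta/4$, in place of $\psi$. Split each $g_i$ into three parts: the part where $|g_i|>2^{-\delta\ell/2}$, and the positive and negative parts of the rest. The first part has $\ell_1$ norm at most $2^{-\delta\ell/2}$. Expand the sum into $3^{L_0}$ terms.

A term that contains a part of $\ell_1$ norm at most $2^{-\delta\ell/4}$ is at most $2^{-\delta\ell/4}$ in absolute value. In every other term, each part is a probability distribution of min-entropy at least $\delta\ell/4$, multiplied by a scalar in $[-1,1]$. Such a term is at most $2\cdot2^{-\tau\ell}$ in absolute value. For large $\ell$ the sum is thus at most $2^{-\tau'\ell}$, where $\tau'>0$ depends only on $\delta$.

Let $\psi$ be the sum of $\lceil1/\tau'\rceil$ copies of $\mathrm{Ext}$ on disjoint variables. The sum in the lemma factors over the copies, which gives the bound.
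\end{proof}

Put $K=2L+1$. To $i=(w,u,v)\in\F\times\F^L\times\F^L=\F^K$ we assign a label and a symbol,
\[
h(i)=(u_1+w,\dots,u_L+w,\ v_1+w,\dots,v_L+w)\in\F^{K-1},\qquad\varphi(i)=w\,\psi(u+v)\in\F .
\]
For $c\in\F$ and real vectors $x_1,\dots,x_K$ indexed by $\F$, define the merged vector
\[
y_c(z)=\sum_{h(i)=z}\chi(c\,\varphi(i))\prod_{j=1}^Kx_j(i_j).
\]

\begin{lem}\label{lem:weyl}
If the $x_j$ are unit vectors, then $\|y_0\|^2\le2^\ell$, and $\|y_c\|^2\le2^{2\delta\ell}$ for every $c\ne0$.
\end{lem}
\begin{proof}
Two points have the same label exactly when they differ by $(\xi,\dots,\xi)$ for some $\xi\in\F$. This shift leaves $u+v$ unchanged and adds $\xi\psi(u+v)$ to $\varphi$. With $g_{j,\xi}(z)=x_j(z)\,x_j(z+\xi)$, we obtain
\[
\|y_c\|^2=\sum_{\xi\in\F}\Gamma(\xi),\qquad\Gamma(\xi)=\sum_{i=(w,u,v)}\chi\big(c\,\xi\,\psi(u+v)\big)\prod_{j=1}^Kg_{j,\xi}(i_j).
\]
By Cauchy--Schwarz $\|g_{j,\xi}\|_1\le1$, so $|\Gamma(\xi)|\le1$. This proves the first bound.

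For the second, note that $\sum_\xi\|g_{j,\xi}\|^2=1$ for each $j$. Hence, outside a set of at most $L2^{\delta\ell}$ values of $\xi$, all $L$ functions attached to the coordinates of $u$ satisfy $\|g_{j,\xi}\|^2\le2^{-\delta\ell}$. For any nonzero $\xi$ outside this set, fix $w$ and $v$ and apply Lemma~\ref{lem:psi} in the variable $a=u+v$. Summing over $w$ and $v$ gives $|\Gamma(\xi)|\le2^{-\ell}$. Altogether $\|y_c\|^2\le2+L2^{\delta\ell}$, which is at most $2^{2\delta\ell}$ for large $\ell$.
\end{proof}

\subsection{Hashing}
A source has \emph{space $b$} if its bits are emitted one at a time on the transitions of a Markov chain with $2^b$ states. The transition rule may depend on the time~\cite{KRVZ}.

\begin{thm}{\bf Hashing Without a Seed.}\label{thm:hash}
For every $0<\eps<1$ there is an integer $D$ such that the following holds for all large $\ell$, with $B=D\ell$. For every $m\le B$ there is a polynomial time function $H:(\{0,1\}^\ell)^D\to\{0,1\}^m$ whose output is within total variation distance
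\[
2^{-(k-m-\eps B)/2}
\]
of uniform whenever the $D$ input blocks are independent and have total min-entropy at least $k$. For a $B$-bit source of space $b$ and min-entropy at least $k$, the same bound holds with $\eps B+Db$ in place of $\eps B$.
\end{thm}
\begin{proof}
Take $\delta=\eps/8$, and let $K$ be as above. Choose $R$ so that $(1-1/K)^R\le\eps/4$ and $D:=K^R\ge4/\eps$. We may assume that $\ell\ge4/\eps$ and $2^\ell\ge D$.

\noindent{\bf Step 1:} Place the input blocks $i=(i_1,\dots,i_D)$ at the leaves of the complete $K$-ary tree of height $R$. A node $t$ of height $j\ge1$ receives $K$ labels of $\ell_t=(K-1)^{j-1}\ell$ bits each. Working over $\F_{2^{\ell_t}}$, it passes the label $h$ upward and records the symbol $\varphi_t(i)$. Each node shortens the total label length by $\ell_t$, so $\sum_t\ell_t\le B$. The label of the root has $(K-1)^R\ell\le\eps B/4$ bits.

Let $p$ be a real rank one tensor. Choose $c_t\in\F_{2^{\ell_t}}$ for each internal node, and put $I=\{t:c_t=0\}$ and $\ell(I)=\sum_{t\in I}\ell_t$. We argue as in Step 3 of Theorem~\ref{thm:main}, using Lemma~\ref{lem:weyl} at every internal node and then Cauchy--Schwarz over the label of the root. This gives
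\begin{equation}\label{eq:bias}
\Big|\sum_ip(i)\prod_t\chi\big(c_t\varphi_t(i)\big)\Big|^2\le2^{\eps B/4}\,2^{2\delta B}\,2^{\ell(I)}\|p\|^2=2^{\eps B/2+\ell(I)}\|p\|^2 .
\end{equation}

\noindent{\bf Step 2:} Read $z\in\F_2^m$, linearly and injectively, as a polynomial over $\F_{2^\ell}$ of degree less than $\lceil m/\ell\rceil$. Give each internal node its own $\ell_t/\ell$ evaluation points, which uses at most $D$ points in total. Let $c_t(z)\in\F_{2^{\ell_t}}$ be the list of values at the points of $t$, under an $\F_2$-linear identification. The expression $\sum_t\Tr(c_t(z)\varphi_t(i))$ is linear in $z$, so we can define $H$ by
\[
z\cdot H(i)=\sum_t\Tr\big(c_t(z)\,\varphi_t(i)\big)\qquad\text{for all }z\in\F_2^m .
\]

\noindent{\bf Step 3:} For a given set $I$ of internal nodes, at most $2^{m+\ell-\ell(I)}$ nonzero $z$ have $c_t(z)=0$ for all $t\in I$, because the corresponding polynomials have $\ell(I)/\ell$ prescribed roots. This cancels the factor $2^{\ell(I)}$ in (\ref{eq:bias}). There are at most $2^D$ sets $I$, and $D+\ell\le\eps B/2$. Hence
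\begin{equation}\label{eq:l2}
\mathcal N(p):=\Big(\sum_{z\ne0}\Big|\sum_ip(i)(-1)^{z\cdot H(i)}\Big|^2\Big)^{1/2}\le2^{(m+\eps B)/2}\|p\| .
\end{equation}
For any input law $p$, Cauchy--Schwarz and Parseval's identity bound the distance of the output from uniform by $\mathcal N(p)$. Since $\|p\|\le2^{-k/2}$, the first claim follows.

For a source of space $b$, split according to the states of the chain at the start of each block. This writes $p$ as a sum of at most $2^{Db}$ nonnegative rank one tensors $p_\pi$. By nonnegativity $\sum_\pi\|p_\pi\|^2\le\|p\|^2$, and so $\sum_\pi\|p_\pi\|\le2^{Db/2}\|p\|$. As $\mathcal N$ is a seminorm, the second claim follows from (\ref{eq:l2}).
\end{proof}

\section{Concluding Remarks}
Our bounds agree with those of random constructions to first order in the exponent, but not beyond it. Random operators need only polynomially many measurements, while Theorem~\ref{thm:rip} uses $(nrD)^{O(D^\alpha)}$. The constant $D$ in Theorem~\ref{thm:hash} grows rapidly as $\eps$ decreases. For $n\times n\times n$ tensors we obtain nothing new. A version of Lemma~\ref{lem:merge} that merges two factors of dimension $n$ into dimension $n^a$, for some $1<a<3/2$, would replace $\alpha$ by $\log_2a$ in Theorem~\ref{thm:main}.

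\end{document}
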